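# A Cube-Root Law for the Invertibility Margin of Misspecified Observation-Driven Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilized maximum likelihood estimator of an observation-driven model is computed over the parameters whose empirical Lyapunov coefficient is at most $-\delta$. We determine how small the margin $\delta$ can be, in the worst case over possibly misspecified models with a scalar filter. For geometrically mixing data, and under Lipschitz and moment conditions, the excess Kullback–Leibler risk over the best filter with margin $2\delta$ is $O((n\delta^3)^{-1/2})$. We construct a smooth one-parameter model with i.i.d. data in which no estimator has a better rate. Under the same conditions, a vanishing positive margin gives consistency in every model with a well-separated pseudo-true parameter if and only if $n\delta_n^3\to\infty$. If mixing is weakened to ergodicity, there is a model in which no estimator attains the smallest risk over the whole contraction region for every process. For filters with a growth bound and a nondegenerate boundary, we show that the margin can be dropped.

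## 1 Introduction

In an observation-driven model (Cox, 1981), a time-varying parameter is updated by a recursion in the past data. The likelihood is computed by running this recursion from an arbitrary starting value. Asymptotic theory therefore begins with invertibility, the property that the starting value is forgotten. Straumann and Mikosch (2006), building on Bougerol (1993), obtain it from the contraction condition $E\log\Lambda_0(\theta)<0$, where $\Lambda_t(\theta)$ is the Lipschitz coefficient of one update. Sorokin (2011) shows that stationary models need not be invertible.

The expectation in this condition is unknown. For the EGARCH(1,1) model, Wintenberger (2013) replaces it by a sample mean and maximizes the likelihood where that mean is at most $-\delta$. Blasques, Gorgi, Koopman and Wintenberger (2016), henceforth BGKW, develop the method for general scalar filters. Their Theorem 4.3 gives consistency under misspecification for stationary ergodic data. It keeps $\delta>0$ fixed and assumes that the pseudo-true parameter has a margin larger than $\delta$. To cover the whole contraction region, one must let $\delta$ tend to zero. The sample mean has a standard error of order $n^{-1/2}$, so one might expect every margin of larger order to be safe.

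We show that the critical order is $n^{-1/3}$. Under geometric mixing and the Lipschitz and moment conditions of Section 3, we obtain three results.

1. The excess Kullback–Leibler (KL) risk of the BGKW estimator over the best filter with margin $2\delta$ is at most $C(n\delta^3)^{-1/2}$. For small $\delta$, a one-parameter model gives the lower bound $c\min\{1,(n\delta^3)^{-1/2}\}$ for **every** estimator.
2. If $\delta_n\to0$ and $n\delta_n^3\to\infty$, the estimator is strongly consistent for a well-separated pseudo-true parameter. For every $A$, there is a fixed model with fixed i.i.d. data in which it is inconsistent whenever $\delta_n\le An^{-1/3}$.
3. Mixing cannot be replaced by ergodicity. In that same model, no estimator has vanishing excess risk over the whole contraction region for all stationary ergodic processes.

The lower bounds use misspecified models built for the purpose. They limit what a general theorem can assert, and are not claims about any particular standard model.

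The closest finite-sample result that we know is due to Brownlees and Llorens-Terrazas (2021). They obtain an excess risk of order $\sqrt{\log n/n}$ for threshold-linear recursions whose feedback coefficients are bounded by a constant below one. Gonon, Grigoryeva and Ortega (2020) give risk bounds for contractive reservoir systems. Douc, Doukhan and Moulines (2013) prove consistency for misspecified observation-driven models. We know of no earlier bound, upper or lower, that identifies the dependence on the margin when contraction holds only on average.

Our constructions borrow two ideas. Reading the digits of a parameter through a recursion is familiar from work on the VC dimension of recurrent networks (Koiran and Sontag, 1998); see also McGoff and Nobel (2020) on the role of dynamical entropy in model fitting. The diagonal argument for ergodic processes follows the pattern of Bailey (1976) and Ornstein and Weiss (1990).

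Section 2 explains the exponent informally. Section 3 gives the setting and a bound on the effect of the starting value. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats two standard models, and Section 7 concludes. The proofs are in the Appendix.

## 2 Motivation

The following heuristic is not used in the proofs. Suppose that $\log\Lambda_t$ has mean $-\delta$ and variance of order one. Its partial sums then resemble a random walk with a small negative drift. Such a walk needs about $\delta^{-2}$ steps to feel its drift, and meanwhile it can climb to a height of order $\delta^{-1}$.

The first scale is the memory of the filter. A sample of size $n$ may contain only about $n\delta^2$ independent stretches of the filtered path.

The second scale is its sensitivity. A change of $e^{-1/\delta}$ in a parameter can be magnified to order one. About $1/\delta$ digits of a single parameter can therefore act as separate parameters.

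Fitting $1/\delta$ parameters to $n\delta^2$ observations gives an error of order
$$\sqrt{\frac{1/\delta}{n\delta^2}}=\frac1{\sqrt{n\delta^3}}.$$
For margins between $n^{-1/2}$ and $n^{-1/3}$, the filter forgets its starting value well within the sample, but it can still overfit.

## 3 Invertibility near the boundary

Let $Y_t$ collect $y_t$ and a fixed number of its lags. The postulated model is
$$y_t\mid f_t\sim p(y_t\mid f_t,\theta),\qquad f_{t+1}=\phi(f_t,Y_t,\theta). \tag{1}$$
The parameter $\theta$ lies in a compact rectangle $\bar\Theta$, and $f_t$ lies in a closed interval $\mathcal F\ni0$. The functions $\phi$ and $\ell(f,Y_t,\theta)=\log p(y_t\mid f,\theta)$ are continuous in $(f,\theta)$, and $\phi$ is differentiable in $f$. The data need not follow (1). Put
$$\Lambda_t(\theta)=\sup_{f\in\mathcal F}|\partial_f\phi(f,Y_t,\theta)|,\qquad \Gamma(\theta)=E\log\Lambda_0(\theta),\qquad \Theta_\delta=\{\theta\in\bar\Theta:\Gamma(\theta)<-\delta\}.$$
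The contraction region is $\Theta_0$, which we assume to be nonempty.

Fix $K\ge1$. A *$\theta$-path* is a solution of the recursion in (1) started at some date from a point of $\mathcal F\cap[-K,K]$. Its *age* is the time since that date. Let $V_t$ be the supremum of $|\ell(f_t,Y_t,\theta)|$ over all $\theta$ and all $\theta$-paths started no later than $t$. In the following conditions, $U_t=U(Y_t)\ge0$ satisfies $Ee^{U_0/K}\le K$, and the inequalities hold for all $f,f',\theta,\theta'$.

**R1:** $\{Y_t\}$ is stationary, with strong mixing coefficients $\alpha(i)\le Ke^{-i/K}$.

**R2:** $|\log\Lambda_t(\theta)|\le U_t$ and $|\log\Lambda_t(\theta)-\log\Lambda_t(\theta')|\le U_t|\theta-\theta'|$.

**R3:** $|\phi(0,Y_t,\theta)|\le e^{U_t}$ and $|\phi(f,Y_t,\theta)-\phi(f,Y_t,\theta')|\le e^{U_t}(1+|f|)|\theta-\theta'|$.

**R4:** $|\ell(f,Y_t,\theta)-\ell(f',Y_t,\theta')|\le e^{U_t}(|f-f'|+|\theta-\theta'|)$.

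**R5:** $EV_0^8\le K$.

Condition **R1** is the dependence assumption that BGKW use for their test. Conditions **R3** and **R4** ask only for a small positive moment of the Lipschitz constants. Condition **R5** bounds the log-likelihood on both sides, and so is stronger than their one-sided condition. No moment of the filter is assumed. Throughout, $C$ and $c$ are positive constants that depend only on $K$ and $\bar\Theta$, unless indicated otherwise.

Let $l_t^{(m)}(\theta)$ be the value of $\ell$ at date $t$ along the $\theta$-path started from $0$ at date $t-m$. Define
$$L(\theta)=\limsup_{m\to\infty}E\,l_0^{(m)}(\theta).$$
For $\theta\in\Theta_0$, the paths converge to a stationary filter $\tilde f_t(\theta)$ as their age grows (Bougerol, 1993). Then $L(\theta)=E\,l_0(\theta)$, where $l_t(\theta)=\ell(\tilde f_t(\theta),Y_t,\theta)$. Up to sign, differences of $L$ are the differences of average KL divergence considered by BGKW. The definition outside $\Theta_0$ lets us evaluate arbitrary estimators.

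The filter $\hat f_t(\theta)$ used in practice starts at date 1 from a continuous, nonrandom function of $\theta$ with values in $\mathcal F\cap[-K,K]$. We write
$$\hat l_t(\theta)=\ell(\hat f_t(\theta),Y_t,\theta),\qquad \hat L_n=\frac1n\sum_{t=1}^n\hat l_t,\qquad L_n=\frac1n\sum_{t=1}^nl_t.$$

**Proposition 3.1.** *Under **R1**–**R5**, for all $n\ge1$ and $0<\delta\le1$,*
$$E\sup_{\theta\in\Theta_\delta}|\hat L_n(\theta)-L_n(\theta)|\le\frac{C}{n\delta^2}.$$

Thus every margin of larger order than $n^{-1/2}$ removes the effect of the starting value, uniformly in $\theta$.

## 4 Maximum likelihood estimation

Let $\hat\Gamma_n(\theta)=n^{-1}\sum_{t=1}^n\log\Lambda_t(\theta)$. The estimator of BGKW is a measurable choice
$$\hat\theta_n(\delta)\in\arg\max_{\theta\in\hat\Theta_n(\delta)}\hat L_n(\theta),\qquad \hat\Theta_n(\delta)=\{\theta\in\bar\Theta:\hat\Gamma_n(\theta)\le-\delta\}.$$
If the region is empty, we take an arbitrary point of $\bar\Theta$.

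### 4.1 Risk of the ML estimator

**Theorem 4.1.** *Under **R1**–**R5**, for all $n\ge1$ and $0<\delta\le1$,*
$$E\sup_{\theta\in\Theta_\delta}|\hat L_n(\theta)-L(\theta)|\le\frac C{\sqrt{n\delta^3}} \tag{2}$$
*and*
$$E\Big\{\sup_{\Theta_{2\delta}}L-L(\hat\theta_n(\delta))\Big\}^+\le C\min\Big\{1,\frac1{\sqrt{n\delta^3}}\Big\}. \tag{3}$$
*If the supremum in (2) is taken instead over $\{\theta:\Lambda_0(\theta)\le e^{-\delta}\text{ a.s.}\}$, the bound improves to $C\log(e/\delta)/\sqrt{n\delta}$.*

The last statement provides a benchmark. When every update contracts, a sample size of order $\delta^{-1}\log^2(e/\delta)$ gives any fixed accuracy. Theorem 5.1 will show that contraction on average can require order $\delta^{-3}$.

### 4.2 ML with a vanishing margin

We call $\theta^*\in\Theta_0$ a *well-separated pseudo-true parameter* if, for every $\epsilon>0$,
$$\sup\{L(\theta):\theta\in\Theta_0,\ |\theta-\theta^*|\ge\epsilon\}<L(\theta^*).$$

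**Theorem 4.2.** *Let **R1**–**R5** hold, and let $\delta_n\to0$ with $n\delta_n^3\to\infty$. Then, almost surely,*
$$\sup_{\Theta_{\delta_n/2}}|\hat L_n-L|\to0\qquad\text{and}\qquad L(\hat\theta_n(\delta_n))\to\sup_{\Theta_0}L.$$
*If $\theta^*$ is a well-separated pseudo-true parameter, then $\hat\theta_n(\delta_n)\to\theta^*$ almost surely.*

No lower bound on the margin of $\theta^*$ has to be known.

## 5 Lower bounds

### 5.1 The building blocks

Let $S\ge2$ be a power of two and put $B=4S$. Fix three $C^\infty$ functions on $\mathbb R$.

- The step $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and has $\chi'\le4$.
- The wave $\tau$ has period 1 and values in $[0,1]$. It equals $1$ on $[0,2/B]$ and $0$ on $[3/B,1-1/B]$, and $|\tau'|\le2B$.
- The bump $\psi\le0$ vanishes outside $[-4,-3]$. It has $|\psi'|\le1$, and $\psi'(f^\circ)=1$ at some point $f^\circ$.

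A *mark* $z$ is *idle*, a *reset*, or a *read* $(j,s)$. A read has an index $j\ge1$ and a label $s\in\{0,\dots,S-1\}$. For $\omega\in[1,2]$, define
$$g_{\rm idle}(f)=f,\qquad g_{\rm reset}(f)=-\omega+\psi(f),$$
$$g_{(j,s)}(f)=\chi(-f/B^{j+2})\,\tau\big(B^j\log_B|f|-s/S\big)+\psi(f).$$
The product is taken to be zero wherever its first factor vanishes. A reset loads the intercept into the filter. A read compares one digit of $\log_B|f|$ with its label, provided that the filter has grown large enough.

The product is supported on $f\le-B^{j+2}/2$, where its slope is at most $4B^{-3}+4/(B\log B)<1$ in absolute value. Hence every $g_z$ is smooth, and
$$|g_z'|\le1=g_z'(f^\circ). \tag{4}$$
The bump serves only to give the equality in (4), so that **R2** holds.

Each observation consists of a binary response $\zeta_t$ and discrete covariates. The covariates include a sign $\xi_t\in\{-1,1\}$ and a mark $z_t$. The model sets $P(\zeta_t=1\mid f_t)=1/2+u(f_t,\theta)/4$ for a link $u$ with values in $[0,1]$. It gives the covariates a fixed law, which we absorb into the dominating measure. Thus
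$$\ell(f,y_t,\theta)=\log\{1+(\zeta_t-\tfrac12)u(f,\theta)\}.$$

In all our data generating processes, the $\zeta_t$ are i.i.d. with mean $3/4$ and independent of the covariates. The signs are i.i.d. and independent of everything else. Given the covariates, the mean of $\ell$ is $Q(u)$, where
$$Q(u)=\tfrac34\log(1+u/2)+\tfrac14\log(1-u/2).$$
This function increases strictly from $Q(0)=0$ to $q:=Q(1)$.

### 5.2 A lower bound for all estimators

**Model I** has $S=2$, the single parameter $\theta=\omega\in[1,2]$, and
$$f_{t+1}=B^{\xi_t}g_{z_t}(f_t),\qquad u(f)=\chi(f),\qquad\mathcal F=\mathbb R.$$
The parameter enters linearly, as an intercept. By (4), $\Lambda_t=B^{\xi_t}$. For i.i.d. data, **R1**–**R5** hold with a constant $U$ and an absolute $K$.

**Theorem 5.1.** *There are absolute constants $c,\delta_0>0$ with the following property. For all $n\ge1$ and $0<\delta\le\delta_0$, there is a finite family $\mathcal P$ of i.i.d. processes, each with $\Gamma\equiv-3\delta$ in Model I, such that every estimator $\hat\theta_n$ with values in $[1,2]$ satisfies*
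$$\max_{P\in\mathcal P}E_P\Big\{\sup_{\Theta_{2\delta}}L-L(\hat\theta_n)\Big\}\ge c\min\Big\{1,\frac1{\sqrt{n\delta^3}}\Big\}.$$

Here $\Theta_{2\delta}=\bar\Theta$, so the loss does not come from estimating the region. Together with (3), the theorem shows that the BGKW estimator has the optimal worst-case rate jointly in $n$ and $\delta$.

### 5.3 The critical margin

The processes in Theorem 5.1 depend on $n$. To obtain inconsistency under one fixed process, we add a covariate $D_t\in\{1,2,4,\dots\}$, called the *level*.

**Model II** has $\theta=(\lambda,\omega)\in[0,1]\times[1,2]$, $\mathcal F=\mathbb R$, and
$$f_{t+1}=B^{\xi_t-\lambda}\big\{(1-\chi(\lambda D_t))f_t+\chi(\lambda D_t)\,g_{z_t}(f_t)\big\},$$
$$u(f,\theta)=(1-\chi(2\lambda))\chi(f)+a\,\kappa(\theta).$$
Here $S\ge16$, and $a$ solves $Q(a)=9q/S$. The smooth function $\kappa$ has values in $[0,1]$, vanishes for $\lambda\le1/2$, and equals 1 exactly at $\theta^*=(3/4,3/2)$. The two terms of $u$ are never both positive.

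Let $P^\circ$ be the following i.i.d. process. The signs are symmetric, and $P(D_t\ge d)=d^{-2}$ for every power of two $d$. Given $D_t$, the mark is a reset with probability $1/2$. Otherwise it is a read, with $(j,s)$ uniform on $\{1,\dots,D_t\}\times\{0,\dots,S-1\}$.

By (4), $\Lambda_t=B^{\xi_t-\lambda}$. Hence $\Gamma(\theta)=-\lambda\log B$ and $\Theta_0=\{\lambda>0\}$. Conditions **R1**–**R5** hold with $U_t$ equal to $\log D_t$ plus a constant.

**Theorem 5.2.** *Let $A\ge1$, and take $S$ large enough in terms of $A$. In Model II under $P^\circ$, the point $\theta^*=(3/4,3/2)$ is a well-separated pseudo-true parameter. Nevertheless, the first coordinate of $\hat\theta_n(\delta)$ satisfies*
$$\sup_{\delta\le An^{-1/3}}\hat\lambda_n(\delta)\to0\qquad\text{almost surely}.$$

The supremum covers margins that are zero, negative or chosen from the data. If $n\delta_n^3$ does not tend to infinity, then $\delta_n\le An^{-1/3}$ along a subsequence for some $A$. Theorems 4.2 and 5.2 therefore give the following characterization.

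**Corollary 5.1.** *Let $\delta_n\to0$ be a positive sequence. The estimator $\hat\theta_n(\delta_n)$ is consistent for every model and process that satisfy **R1**–**R5** and have a well-separated pseudo-true parameter if and only if $n\delta_n^3\to\infty$. This holds for both weak and strong consistency.*

**Remark 5.1.** Take $\delta_n=n^{-1/3}$ in Theorem 5.2. By (8) below, $\hat\Theta_n(\delta_n)\subset\Theta_{\delta_n/2}$ eventually, almost surely. Every admitted filter is then invertible. By Proposition 3.1, the starting value changes the likelihood by $O_P(n^{-1/3})$ uniformly over the region. The estimator is inconsistent all the same.

**Remark 5.2.** The inner confidence set of BGKW is $\{\theta:\sqrt n\,\hat\Gamma_n(\theta)/\hat\sigma_n<z_\alpha\}$. In Model II, a consistent estimate $\hat\sigma_n$ computed from the demeaned series does not depend on $\theta$. The set therefore contains $\hat\Theta_n(An^{-1/3})$ with probability tending to one. Their pointwise coverage statement is unaffected, but the set includes the spurious maxima constructed in Theorem 5.2.

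### 5.4 Ergodic data

Call an estimator *risk consistent* for a process if $L(\hat\theta_n)\to\sup_{\Theta_0}L$ in probability. By Theorem 4.2, $\hat\theta_n(n^{-1/4})$ is risk consistent whenever **R1**–**R5** hold for some $K$.

**Theorem 5.3.** *In the model of Theorem 5.2, let $\hat\theta_n$ be any estimator that is risk consistent whenever **R1**–**R5** hold for some $K$. There is a stationary ergodic process that satisfies **R2**–**R5** and has the well-separated pseudo-true parameter $\theta^*=(3/4,3/2)$, for which $\hat\theta_n$ is neither weakly consistent nor risk consistent.*

For stationary ergodic data, which is the setting of BGKW, no rule for choosing the margin can therefore give risk consistency over all of $\Theta_0$ in general.

## 6 Some practical examples

The filters of Section 5 become exponentially large in $1/\delta$, and this is how they retain information. Many standard filters cannot grow in this way. We consider two further conditions.

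**T1:** For some $\bar\beta\in(0,1)$, $|\phi(f,Y_t,\theta)|\le\bar\beta|f|+e^{U_t}$ and $|\ell(f,Y_t,\theta)|\le K\{1+U_t+\log(1+|f|)\}$.

**T2:** Whenever $\Gamma(\theta)=0$, the long-run variance of $\log\Lambda_t(\theta)$ is positive.

Condition **T1** restricts the size of the update but not its slope. Condition **T2** is the nondegeneracy needed to studentize $\hat\Gamma_n$ on the boundary.

**Proposition 6.1.** *Under **R1**, condition **T1** implies **R5** for a larger $K$. Suppose that **R1**, **R2**, **T1** and **T2** hold, and that $\theta^*\in\Theta_0$ is the unique maximizer of $L$ on $\{\Gamma\le0\}$. Then $\hat\theta_n(\delta_n)\to\theta^*$ almost surely for every real sequence $\delta_n\to0$, including $\delta_n\equiv0$.*

In both examples we assume **R1** and $E|y_0|^\epsilon<\infty$ for some $\epsilon>0$. We take $U_t=C+\log(1+y_t^2)$, with $C$ depending on the parameter set.

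### 6.1 Beta-$t$-GARCH model

The variance recursion of Harvey (2013) and Creal, Koopman and Lucas (2013) is
$$f_{t+1}=\omega+\beta f_t+a_t\frac{(v+1)y_t^2f_t}{(v-2)f_t+y_t^2},\qquad a_t=\alpha+\gamma1\{y_t\le0\}.$$
Let $(\omega,\beta,\alpha,\alpha+\gamma,v)$ range over a compact rectangle in $(0,\infty)\times(0,1)\times[0,\infty)^2\times(2,\infty)$. Use $f_t-\bar\omega\ge0$ as the state, where $\bar\omega=\omega/(1-\beta)$. Then
$$\Lambda_t=\beta+a_t(v+1)\frac{y_t^4}{((v-2)\bar\omega+y_t^2)^2}.$$
This is bounded, bounded away from zero, and uniformly Lipschitz in $\theta$, which gives **R2**.

The last term of the recursion and its $\theta$-derivatives are $O(1+y_t^2)$. The log-density is $O(\log(2+f+y_t^2))$, and its first derivatives are $O(\log(2+y_t^2))$. Hence **R3**, **R4** and **T1** hold, and Theorems 4.1 and 4.2 apply. Under **T2** and its uniqueness assumption, Proposition 6.1 also covers the zero margin that BGKW use in their empirical work.

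### 6.2 Fat-tailed location model

The Student's $t$ location filter of Harvey and Luati (2014) is
$$f_{t+1}=\omega+\beta f_t+\alpha\frac{y_t-f_t}{1+(y_t-f_t)^2/(v\sigma^2)}.$$
Take a compact rectangle on which $0<\beta<1$, $\sigma>0$ and $v>0$. The last term is bounded, so a large fixed compact interval $\mathcal F$ is invariant.

The coefficient $\Lambda_t$ is positive and continuous in $(y_t,\theta)$, and it tends uniformly to $\beta$ as $|y_t|\to\infty$. It is also uniformly Lipschitz in $\theta$, so **R2** holds. The $\theta$-derivatives of the update are bounded. The log-density and its first derivatives are $O(\log(2+y_t^2))$. Thus **R3**, **R4** and **T1** hold, with the same consequences as above.

## 7 Conclusion

Contraction on average enlarges the usable parameter region at a statistical cost. Under **R1**–**R5**, margin $\delta$ requires a sample of order $\delta^{-3}$ in the worst case, and the stabilized estimator achieves this order. A general consistency theorem can let the margin vanish more slowly than $n^{-1/3}$, but not at that rate. With ergodicity alone, no estimator is risk consistent in general over the whole contraction region. We have not determined the dependence on the number of parameters, nor the optimal rate under **T1** or under correct specification.

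## Appendix

Besides the classical inequalities of Bernstein, Hoeffding, McDiarmid and Pinsker, we use the following facts.

**(F1)** Let $\{X_t\}$ be centered and stationary with $\alpha(i)\le Ke^{-i/K}$. For $r>2$, $\|X_1+\dots+X_k\|_r\le C_r\sqrt k\,\|X_0\|_{2r}$ (Shao and Yu, 1996, Theorem 4.1). If $X_0$ has a moment of order above two and the long-run variance is positive, the central limit theorem holds (Ibragimov, 1962).

**(F2)** If $X$ and $X'$ have mixing coefficient $\alpha$, then $|\mathrm{cov}(X,X')|\le C\alpha^{1/2}\|X\|_4\|X'\|_4$ (Davydov, 1968).

**(F3)** Let $|X|\le T$, and let $X$ and a $\sigma$-field $\mathcal A$ have mixing coefficient $\alpha$. From $\mathcal A$, $X$ and an independent uniform variable, one can construct $X^*$ that has the law of $X$, is independent of $\mathcal A$, and satisfies $E|X-X^*|\le4T\alpha$ (Rio, 2017, Lemma 5.2).

Conditions **R1**–**R5** are assumed in Lemmas A.1–A.3. Define
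$$\Delta_{t,k}=\sup_{\theta\in\bar\Theta}\Big|\sum_{i=1}^k\{\log\Lambda_{t-i}(\theta)-\Gamma(\theta)\}\Big|.$$

**Lemma A.1.** *For $r\ge1$ and $m\ge1$, $\big\|\max_{0\le k\le m}(\Delta_{t,k}\vee U_{t-k})\big\|_r\le C_r\sqrt m$.*

*Proof.* Let $p=\dim\bar\Theta$. It suffices to take $r>\max(2,p)$. By **R2** and (F1), the centered sum of $k$ terms has $L^r$ norm at most $C_r\sqrt k$. Its increment between $\theta$ and $\theta'$ has norm at most $C_r\sqrt k|\theta-\theta'|$. Telescoping along grids of mesh $2^{-i}$ gives
$$\|\Delta_{t,k}\|_r\le C_r\sqrt k\sum_{i\ge0}2^{ip/r}2^{-i}\le C_r\sqrt k.$$
Every initial segment of $\{1,\dots,2^J\}$ is a union of dyadic blocks, at most one of each length. Therefore
$$\Big\|\max_{k\le2^J}\Delta_{t,k}\Big\|_r\le C_r\sum_{i\le J}2^{(J-i)/r}2^{i/2}\le C_r2^{J/2}.$$
Finally, $\|\max_{k\le m}U_{t-k}\|_r\le(m+1)^{1/r}\|U_0\|_r$. ∎

For $0<\delta\le1$ and $x\ge1$, put $h=x/\delta$, $m=\lceil12h/\delta\rceil$ and $\eta=\delta/10$. Let $G_t(x)$ be the event that
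$$\Delta_{t,k}\vee U_{t-k}\le h+k\eta\qquad\text{for all }k\ge0. \tag{5}$$

**Lemma A.2.** *(a) For $k_0\ge1$ and $r\ge1$, the probability that (5) fails at some $k>k_0$ is at most $C_r(k_0\delta^2)^{-r/2}$. Moreover, $P(G_t(x)^c)\le C_rx^{-r/2}$.*

*(b) Let $\theta,\theta'\in\Theta_\delta$ with $|\theta-\theta'|\le e^{-9h}$. Let $f$ be $\tilde f_t(\theta)$, or the value at $t$ of a $\theta$-path of age at least $m$. Then*
$$|\ell(f,Y_t,\theta)-l_t^{(m)}(\theta')|\le W_t(x):=Ce^{-h}+2V_t1\{G_t(x)^c\},$$
*and $\|W_t(x)\|_4\le Cx^{-3}$.*

*Proof.* (a) For $2^ik_0<k\le2^{i+1}k_0$, the right side of (5) exceeds $2^ik_0\eta$. By Lemma A.1 and Markov's inequality, failure in this range has probability at most $C_r(2^ik_0\delta^2)^{-r/2}$. Sum over $i\ge0$. For the second claim, take $k_0=x/\delta^2$. Failure at some $k\le k_0$ has probability at most $C_r(\sqrt{k_0}/h)^r=C_rx^{-r/2}$.

(b) The inequality is immediate outside $G_t(x)$, so we work on $G_t(x)$. Write $\Pi_k=\Lambda_{t-1}\cdots\Lambda_{t-k}$. At every point of $\Theta_\delta$, and for $i\ge k$,
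$$\Pi_k\le e^{h-9k\eta},\qquad \Pi_i/\Pi_k\le e^{2h+2k\eta-9(i-k)\eta}. \tag{6}$$
Iterate $|f_{s+1}|\le\Lambda_s|f_s|+e^{U_s}$ and use $\delta^{-1}\le e^h$. For every path with parameter in $\Theta_\delta$ that has started by date $t-k$, this gives
$$|f_{t-k}|\le\sum_{i\ge k}(K+e^{U_{t-i-1}})\frac{\Pi_i}{\Pi_k}\le Ce^{3h+3k\eta}\sum_{j\ge0}e^{-8j\eta}\le Ce^{4h+3k\eta}.$$
Two $\theta$-paths of age at least $k$ thus differ at $t$ by at most $Ce^{5h-6k\eta}$. In particular, the paths converge to $\tilde f_t$ uniformly on $\Theta_\delta$. For $k=m$, the difference is at most $Ce^{-2h}$.

Next compare the $\theta$-path and the $\theta'$-path started from $0$ at $t-m$. By **R3**, their distance at $t$ is at most
$$|\theta-\theta'|\sum_{k=1}^m\Pi_{k-1}(\theta)e^{U_{t-k}}(1+|f_{t-k}(\theta')|)\le C|\theta-\theta'|\sum_{k\ge1}e^{6h-5k\eta}\le Ce^{-2h}.$$
Since $U_t\le h$, **R4** gives the stated inequality. The norm bound follows from $h\ge x$, Hölder's inequality, **R5**, and part (a) with $r=48$. ∎

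**Lemma A.3.** *Consider at most $e^H$ sequences $Z_t=z(Y_{t-m},\dots,Y_t)$, where $H,m\ge1$, $|Z_t|\le T$ and $\|Z_t\|_4\le\sigma$. Let $M$ be the largest of the values $|n^{-1}\sum_{t=1}^n(Z_t-EZ_t)|$. For every integer $b\ge2m$ we have $M\le M'+M''$ on an extended space, with*
$$P(M'>w)\le4\exp\Big(H-\frac{cnw^2}{m\sigma^2+bTw}\Big),\qquad EM''\le CTe^{H-b/(2K)}.$$
*Consequently, $EM\le C\{\sigma\sqrt{mH/n}+TbH/n+Te^{H-b/(2K)}\}$.*

*Proof.* Cut $\{1,\dots,n\}$ into blocks of length $b$, the last possibly shorter. A centered sum over a block of length $b'$ is bounded by $2Tb'$. Its variance is at most $Cb'm\sigma^2$, by the Cauchy–Schwarz inequality for lags up to $m$ and by (F2) for larger lags.

Successive odd blocks depend on observations at least $b/2$ dates apart. Apply (F3) to their sums in turn, and do the same for the even blocks. For each sequence, this gives two families of independent variables, with total $L^1$ error at most $CTne^{-b/(2K)}$.

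Let $M''$ be the sum of the absolute coupling errors over all sequences, divided by $n$. Let $M'$ be the maximum formed from the coupled variables. Bernstein's inequality and a union bound give its tail. Integrating the tail gives the last assertion. ∎

**Proof of Proposition 3.1.** If $t-1\ge13\delta^{-2}$, take $x=(t-1)\delta^2/13$, so that $m\le t-1$. Lemma A.2 gives
$$E\sup_{\Theta_\delta}|\hat l_t-l_t|\le2EW_t(x)\le C\{(t-1)\delta^2\}^{-3}.$$
For the other dates, use the bound $2EV_0$. The sum over all $t$ is at most $C\delta^{-2}$. ∎

**Proof of Theorem 4.1.** We use a chaining argument in which the memory grows as the grid is refined. Put $\epsilon=(n\delta^3)^{-1/2}$. By **R5** we may assume $\epsilon\le1$. Choose $J\ge0$ with $8^J\le1/\epsilon<8^{J+1}$, and put $T=2^J$.

For $0\le j\le J$, let $h_j$ and $m_j$ correspond to $x=2^j$. Then
$$m_jh_j/n\le13\cdot4^j\epsilon^2. \tag{7}$$
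Choose a net in $\Theta_\delta$ of mesh $e^{-9h_j}$ with at most $e^{Ch_j}$ points. Let $\pi_j\theta$ be a nearest point of this net. Let $X_{j,t}(\theta)$ be $l_t^{(m_j)}(\pi_j\theta)$, clipped to $[-T,T]$.

By Lemma A.2,
$$|l_t(\theta)-X_{J,t}(\theta)|\le W_t(2^J)+V_t1\{V_t>T\}.$$
The right side has mean at most $C8^{-J}\le C\epsilon$. The same inequality holds for $\hat l_t$ when $t>m_J$. The earlier dates contribute at most $Cm_J/n\le C\epsilon$ in expectation. It remains to bound the centered averages of $X_{J,t}(\theta)$.

Write $X_J=\sum_{j=0}^JZ_j$, where $Z_0=X_0$ and $Z_j=X_j-X_{j-1}$. As $\theta$ varies, $Z_j$ ranges over at most $e^{H_j}$ sequences, with $H_j=Ch_j$. Each has memory $m_j$ and is bounded by $2T$. Clipping is 1-Lipschitz, so $|Z_{j,t}|\le W_t(2^j)+W_t(2^{j-1})$ for $j\ge1$. Together with **R5**, this gives $\|Z_{j,t}\|_4\le C8^{-j}$ for all $j$.

Take $b$ to be a constant multiple of $m_J$, so large that $b\ge2m_J$ and $H_J-b/(2K)\le-m_J$. By Lemma A.3 and (7), the expected supremum is at most
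$$C\sum_{j=0}^J\Big\{8^{-j}2^j\epsilon+\frac{2^Jm_Jh_j}{n}+2^Je^{-2^J}\Big\}\le C(\epsilon+8^J\epsilon^2+8^{-J})\le C\epsilon.$$
This proves (2).

For (3), Lemma A.1 gives
$$P\Big(\sup_{\bar\Theta}|\hat\Gamma_n-\Gamma|\ge\delta/2\Big)\le C_r(n\delta^2)^{-r/2}. \tag{8}$$
Outside this event, $\Theta_{2\delta}\subset\hat\Theta_n(\delta)\subset\Theta_{\delta/2}$. The excess risk is then at most $2\sup_{\Theta_{\delta/2}}|\hat L_n-L|$. It never exceeds $2EV_0$. Hence (3) follows from (2) and from (8) with $r=1$.

For the last statement, continuity in $\theta$ makes the bound $\Lambda_t\le e^{-\delta}$ hold simultaneously on the set in question, almost surely. Then (6) is automatic, and we delete $\Delta_{t,k}$ from (5). Put $h=xh_0$ with $h_0=K\log(e/\delta)$, and keep $m=\lceil12h/\delta\rceil$. We still have $h\ge x$ and $e^h\ge\delta^{-1}$. Moreover,
$$P(G_t(x)^c)\le K\sum_{k\ge0}e^{-(h+k\eta)/K}\le C\delta^{-1}(\delta/e)^x\le Ce^{-x}.$$
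So Lemma A.2(b) remains valid, and (7) holds with $\epsilon=h_0/\sqrt{n\delta}$. The proof of (2) now applies unchanged. ∎

**Proof of Theorem 4.2.** Let $N$ run through the powers of two. For $N/2<n\le N$, put
$$\delta=\min\Big\{N^{-1/4},\ \min_{N/2<i\le N}\delta_i/2\Big\}.$$
Then $N\delta^3\to\infty$, and it suffices to prove uniform convergence on $\Theta_\delta$.

Fix $x\ge1$. Let $X_t(\theta)$ be $l_t^{(m)}$ evaluated at the nearest point of an $e^{-9h}$-net in $\Theta_\delta$, and clipped to $[-x,x]$. Apply Lemma A.3 with $b$ a large constant multiple of $m$. For every $w>0$,
$$P(M'>w)\le4\exp(Cx/\delta-c_{x,w}\,n\delta^2),\qquad EM''\le Cxe^{-m}\le Cxe^{-\sqrt n}.$$
Both bounds are summable in $n$, because $n\delta^3\to\infty$. Hence the centered averages of $X_t(\theta)$ tend to zero uniformly, almost surely.

We next count the dates at which $G_t(x)$ fails. By Lemma A.2(a), failure at some $k>N^{5/6}$ has probability $O(N^{-1/6})$. The indicator of failure at some $k\le N^{5/6}$ has memory at most $N^{5/6}$ and mean at most $Cx^{-2}$. By the variance bound in Lemma A.3, its average over $t\le N$ has variance $O(N^{-1/6})$. These bounds are summable over powers of two. The inequalities of Markov and Chebyshev and the Borel–Cantelli lemma give
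$$\limsup_n\frac1n\sum_{t=1}^n1\{G_t(x)^c\}\le Cx^{-2}\qquad\text{a.s.}$$

By Lemma A.2,
$$|\hat l_t(\theta)-X_t(\theta)|\le Ce^{-h}+2V_t\big(1\{G_t(x)^c\}+1\{t\le m\}+1\{V_t>x\}\big),$$
and $|L(\theta)-EX_0(\theta)|\le C/x$. We have $m/n\to0$, and $\{V_t\}$ is stationary and ergodic. The Cauchy–Schwarz inequality and the ergodic theorem therefore give $\limsup_n\sup_{\Theta_\delta}|\hat L_n-L|\le C/x$ almost surely. Let $x\to\infty$ through the integers.

By (8) with $r=12$, we eventually have $\Theta_{2\delta_n}\subset\hat\Theta_n(\delta_n)\subset\Theta_{\delta_n/2}$, almost surely. Since $\sup_{\Theta_{2\delta_n}}L\to\sup_{\Theta_0}L$, the remaining assertions follow. ∎

**Lemma A.4.** *(a) For every real $w$, at most one label $s$ satisfies $\tau(w-s/S)>0$.*

*(b) For all reals $w_1,\dots,w_d$, there is $\omega\in[1,2]$ with $\tau(B^j\log_B\omega+w_j)=1$ for $j=1,\dots,d$.*

*Proof.* Modulo 1, the set $\{\tau>0\}$ lies in an open arc of length $4/B=1/S$. This proves (a).

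For (b), the variable $\log_B\omega$ ranges over an interval of length $\log_B2\ge2/B$. In this variable, the $j$th condition holds on closed intervals of length $2B^{-j-1}$ that recur with period $B^{-j}$. Every interval of length $2B^{-j}$ contains one of them. Choose nested intervals for $j=1,\dots,d$. ∎

We now specify the processes for Model I. Let $d=\lfloor1/\delta\rfloor$ and $E\xi_t=-3\delta/\log8$, so that $\Gamma\equiv-3\delta$ and $|E\xi_t|\le2/d$. A mark is idle with probability $1-d^{-2}$. Otherwise it is a reset or a read, with equal probabilities. The index of a read is uniform on $\{1,\dots,d\}$. Under $P_{\mathbf b}$, where $\mathbf b\in\{0,1\}^d$, a read with index $j$ has label $b_j$ with probability $(1+\epsilon)/2$. Here
$$\epsilon=\tfrac12\min\{1,\sqrt{d^3/n}\}.$$

The next definitions serve for both models. In Model I, a date is *active* if its mark is not idle. In Model II, we take $\lambda=1/d$ with $d$ a power of two, and a date is active if $D_t\ge d$. In that case $\chi(\lambda D_t)=1\{D_t\ge d\}$.

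A *window* consists of $7d^2$ consecutive dates, divided into seven equal parts. It is *good with index $j$* if both of the following hold.

1. For all dates $t<t'$ in the window with $t'-t\ge d^2$, we have $\sum_{i=t}^{t'-1}(\xi_i-1/d)\ge2d$.
2. It has exactly three active dates: a reset in part 1, a reset in part 3, and a read with index $j$ in part 5. In Model II, this read has level exactly $d$.

In a good window, the multipliers $B^{\xi_i}$ or $B^{\xi_i-\lambda}$ between two dates in nonadjacent parts have product at least $B^{2d}$.

**Lemma A.5.** *There are absolute constants $c_0>0$ and $d_0\ge4$ such that, for $d\ge d_0$ and $j\le d$, a window is good with index $j$ with probability at least $c_0/d$. This holds under every $P_{\mathbf b}$, and under $P^\circ$ for every $S$.*

*Proof.* The first requirement holds if the partial sums of the signs stay within $d/2$ of the line $k\mapsto4k/d$ for $k\le7d^2$. Along any sequence with $d\to\infty$ and $dE\xi_t\to\mu\in[-2,2]$, the rescaled walk converges weakly to Brownian motion with drift $\mu$ on $[0,7]$. This motion stays in the corresponding open tube with positive probability. By compactness of $[-2,2]$, the first requirement has probability bounded below for large $d$.

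The second requirement is independent of the first. Its probability is at least
$$(d^2)^3\Big(\frac1{2d^2}\Big)^2\frac3{8d^3}\,(1-d^{-2})^{7d^2}\ge\frac cd$$
for an absolute $c>0$. ∎

**Proof of Theorem 5.1.** Take $\delta_0=1/d_0$ and $\mathcal P=\{P_{\mathbf b}\}$. A path started from $0$ stays in $[0,\infty)\cup\{-\omega B^k:k\in\mathbb Z\}$, where $\psi$ vanishes. On this set, $g_{\rm reset}=-\omega$ and $g_{(j,s)}\ge0$. Moreover, $g_{(j,s)}=0$ on $[0,\infty)$, and
$$g_{(j,s)}(-\omega B^k)=1\{k\ge j+2\}\,\tau_{j,s}(\omega),\qquad\tau_{j,s}(\omega):=\tau(B^j\log_B\omega-s/2).$$

Let $t<t'$ be the last two active dates before $0$. Let $E_j$ be the event that they carry a reset and then a read with index $j$, and that
$$\sum_{i=t}^{t'-1}\xi_i\ge j+2,\qquad\sum_{i=t'}^{-1}\xi_i\ge0.$$
These events are disjoint and do not involve the labels. If the window ending at date 0 is good with index $j$, then $E_j$ occurs. Hence $P(E_j)\ge c_0/d$.

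Outside $\bigcup_jE_j$ we have $\tilde f_0\le1/B$, so $\chi(\tilde f_0)=0$. On $E_j$, let $s$ be the label of the read. Then $\chi(\tilde f_0)=0$ if $\tau_{j,s}(\omega)=0$, and $\chi(\tilde f_0)=1$ if $\tau_{j,s}(\omega)=1$.

Let $s_j(\omega)$ be the label with $\tau_{j,s}(\omega)>0$, or $0$ if there is none. It is well defined by Lemma A.4(a). Under $P_{\mathbf b}$,
$$L(\omega)\le q\sum_{j=1}^dP(E_j)\Big\{\frac{1+\epsilon}2-\epsilon\,1\{s_j(\omega)\ne b_j\}\Big\}.$$
By Lemma A.4(b), some $\omega$ has $\tau_{j,b_j}(\omega)=1$ for all $j$. It attains the value $q\sum_jP(E_j)(1+\epsilon)/2$. Therefore, for every $\omega$,
$$\max L-L(\omega)\ge\frac{qc_0\epsilon}d\sum_{j=1}^d1\{s_j(\omega)\ne b_j\}. \tag{9}$$

We finish with Assouad's argument (Tsybakov, 2009, Chapter 2). If $\mathbf b$ and $\mathbf b'$ differ in one coordinate, the KL divergence between their $n$-sample laws is
$$\frac n{2d^3}\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3n\epsilon^2}{2d^3}\le\frac38.$$
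By Pinsker's inequality, their total variation distance is below $1/2$. So, for each $j$, the average over $\mathbf b$ of $P_{\mathbf b}(s_j(\hat\theta_n)\ne b_j)$ is at least $1/4$. By (9), the average excess risk is at least $qc_0\epsilon/4$. The result follows because $d\ge1/(2\delta)$. ∎

**Proof of Theorem 5.2.** Put $c_1=(1-e^{-c_0})/2$ and take $S\ge640A^3/c_1$. This is possible because $c_0$ does not depend on $S$. The proof has three steps.

**(S1) The point $\theta^*$ is well separated.** For $\lambda\ge1/2$, we have $L(\theta)=Q(a\kappa(\theta))$. This is continuous, with the unique maximum $9q/S$ at $\theta^*$. For $\lambda=0$, a path started from $0$ stays there, and $L=0$.

Let $0<\lambda\le1/2$. Then $L(\theta)\le qP(\tilde f_0>0)$. Let $d$ be the least power of two with $\lambda d\ge1$. The weight $\chi(\lambda D_t)$ is 1 if $D_t\ge d$, and 0 if $D_t<d/2$.

Call $t$ a *hit* if $D_t\ge d/2$ and $g_{z_t}(\tilde f_t)>0$. Let $t_0$ be the last negative date with level at least $d$. If there is no hit in $[t_0,-1]$, then $\tilde f_{t_0+1}\le0$, and the filter stays nonpositive up to date 0.

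Only a read can be a hit. Its label is independent of all the levels, of the past, and of its index. By Lemma A.4(a), the probability of a hit at $t$, given all the levels, is at most $1/S$. Thus
$$P(\tilde f_0>0)\le\frac1S\sum_{t<0}P(D_t\ge d/2,\ t_0\le t)=\frac1S\sum_{i\ge0}\frac4{d^2}(1-d^{-2})^i=\frac4S. \tag{10}$$
So $L\le4q/S$ whenever $\lambda\le1/2$, which proves (S1).

**(S2) Some admitted parameter overfits.** Now let $d$ be the largest power of two not exceeding $n^{1/3}/(2A)$. Then $7d^3\le n\le64A^3d^3$. We have $1/d\ge2An^{-1/3}$, and $n^{-1}\sum_{t\le n}\xi_t=o(n^{-1/3})$ almost surely. Hence the segment $\{1/d\}\times[1,2]$ eventually lies in $\hat\Theta_n(An^{-1/3})$.

Divide the first $7d^3$ dates into $d$ independent windows. Let $N_d$ be the number of $j\le d$ that occur as the index of a good window. Lemma A.5 gives $EN_d\ge2c_1d$. Changing one window changes $N_d$ by at most one, so McDiarmid's inequality gives $P(N_d<c_1d)\le e^{-2c_1^2d}$. Thus $N_d\ge c_1d$ eventually, almost surely.

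Select one good window for each of these indices, and run the filter at $(1/d,\omega)$. At the first reset of such a window, $g_{\rm reset}\le-1$, whatever the incoming state. The state at the second reset is therefore at most $-B^{2d}$, and there $g_{\rm reset}=-\omega$ exactly.

The state at the read $(j,s)$ is then $-\omega X$, where $X\ge B^{2d}\ge B^{j+2}$ does not depend on $\omega$. The read returns
$$\tau(B^j\log_B\omega+B^j\log_BX-s/S).$$
The selected indices are distinct. By Lemma A.4(b), one value $\omega_n$ makes all these outputs equal to 1, and it can be chosen as a function of the covariates alone. Then $\hat f_t\ge1$ throughout part 7 of every selected window. Hence $u=1$ at $c_1d^3$ or more dates.

Given the covariates, $\hat L_n(1/d,\omega_n)$ is an average of independent bounded variables. Since $Q\ge0$, its mean is at least $qc_1d^3/n\ge10q/S$. Hoeffding's inequality and the Borel–Cantelli lemma yield
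$$\liminf_n\hat L_n(1/d,\omega_n)\ge10q/S\qquad\text{a.s.}$$

**(S3) The maximizers approach the boundary.** For fixed $\epsilon>0$, Theorem 4.2 and (S1) give $\limsup_n\sup_{\lambda\ge\epsilon}\hat L_n\le9q/S$ almost surely. Every region $\hat\Theta_n(\delta)$ with $\delta\le An^{-1/3}$ contains the point found in (S2). Eventually, all maximizers over all these regions therefore have $\lambda<\epsilon$. ∎

**Proof of Theorem 5.3.** Start from a realization of $P^\circ$. We choose inductively powers of two $d_0\le d_1<d_2<\cdots$, sample sizes $n_1<n_2<\cdots$, and stationary binary Markov chains $\rho^{(1)},\rho^{(2)},\dots$. The chains are independent of each other and of the original data.

At each date, chain $k$ is redrawn from the Bernoulli$(1/S)$ law with probability $1/(2n_k)$. Otherwise it keeps its value. *Modification $k$* sets to 0 the label of every read that has level $d_k$ and occurs while $\rho^{(k)}_t=1$.

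Suppose that $d_k$ and the first $k-1$ chains have been chosen. Define $P_k$ by making the first $k-1$ modifications and setting to 0 the labels of *all* reads of level $d_k$. Each observation is then a function of the current values of an i.i.d. sequence and of an independent finite, irreducible, aperiodic Markov chain. So $P_k$ satisfies **R1**–**R5** for some $K$.

Consider $\theta=(1/d_k,1)$ and a good window with index $j>d_k/2$. In the notation of (S2), $\log_BX$ is a multiple of $1/d_k$. Since $B$ and $d_k$ are powers of two and $B^j\ge d_k$, the number $B^j\log_BX$ is an integer. The label is 0, so the read returns 1.

Goodness does not involve the labels. Lemma A.5, applied to the window ending at date 0, therefore gives $L(\theta)\ge qc_0/2\ge10q/S$ under $P_k$. On the other hand, $L\le9q/S$ for $\lambda\ge1/2$. By risk consistency, we can choose $n_k$, larger than its predecessors, with
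$$P_k(\hat\lambda_{n_k}<1/2)\ge3/4.$$
This fixes chain $k$. We then choose $d_{k+1}>d_k$ with $n_kd_{k+1}^{-2}\le1/4$.

Let $P_\infty$ be the process obtained by making all the modifications. A countable product of mixing measure-preserving systems is mixing, so $P_\infty$ is stationary and ergodic. Only labels have been changed, so **R2**–**R5** still hold.

In (S1), a hit now requires either that the chain attached to the current level equals 1, or that the original label gives a positive value of $\tau$. Given all the levels, each event has probability at most $1/S$. Hence (10) holds with $8/S$ in place of $4/S$. Thus $L\le8q/S$ for $\lambda\le1/2$, and $\theta^*$ remains well separated, with $L(\theta^*)=9q/S$.

With probability at least $1/(2S)$, chain $k$ equals 1 at all dates $1,\dots,n_k$. This event is independent of the original data and the earlier chains. On it, the samples from $P_\infty$ and $P_k$ coincide unless some level in the sample is at least $d_{k+1}$. That exception has probability at most $1/4$. Consequently, for every $k$,
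$$P_\infty(\hat\lambda_{n_k}<1/2)\ge\frac1{2S}\Big(\frac34-\frac14\Big)=\frac1{4S}.$$
When $\hat\lambda_{n_k}<1/2$, the estimate is at distance at least $1/4$ from $\theta^*$, and its excess risk is at least $q/S$. ∎

**Proof of Proposition 6.1.** Put $F_t=K+\sum_{i\ge0}\bar\beta^ie^{U_{t-1-i}}$. Subadditivity gives $EF_0^{1/K}<\infty$. By **T1**, every update maps $\mathcal F\cap[-F_t,F_t]$ into $\mathcal F\cap[-F_{t+1},F_{t+1}]$. On these sets, $|\ell|\le K\{1+U_t+\log(1+F_t)\}$. This envelope has all moments, which proves **R5**.

Let $I_t^m(\theta)$ be the image at date $t$ of $\mathcal F\cap[-F_{t-m},F_{t-m}]$. These compact intervals decrease in $m$. Fix $\theta$ with $\Gamma(\theta)\le0$, and let $w_t$ be their limiting length. Then
$$w_{t+1}\le\Lambda_tw_t,\qquad w_t\le2F_{t-m}\Lambda_{t-1}\cdots\Lambda_{t-m}.$$
By the first inequality and ergodicity, $P(w_0=0)$ is 0 or 1.

For every $\epsilon>0$, the second bound is below $\epsilon$ with limiting probability at least $1/2$ as $m\to\infty$. This follows from the ergodic theorem if $\Gamma(\theta)<0$, and from **T2** and the central limit theorem if $\Gamma(\theta)=0$. Hence $w_0=0$ almost surely. The intervals shrink to a point $\tilde f_t(\theta)$, and $L(\theta)=E\,l_0(\theta)$ by dominated convergence.

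We conclude with the covering argument of Wald (1949). Define
$$O_t=\sup\{|\ell(f,Y_t,\theta')-l_t(\theta)|:|\theta'-\theta|\le r,\ f\in I_t^m(\theta')\}.$$
By continuity and dominated convergence, $EO_0<\epsilon$ if we take $m$ large and then $r$ small. On this ball, $|L(\theta')-L(\theta)|\le\epsilon$, so $L$ is continuous at $\theta$. Also, $\hat f_t(\theta')\in I_t^m(\theta')$ for $t>m$. The ergodic theorem gives
$$\limsup_n\sup_{|\theta'-\theta|\le r}|\hat L_n(\theta')-L(\theta')|\le2\epsilon\qquad\text{a.s.}$$

Finitely many such open balls cover the compact set $\{\Gamma\le0\}$. Since $\Gamma$ is continuous and $\hat\Gamma_n\to\Gamma$ uniformly almost surely, they eventually cover $\hat\Theta_n(\delta_n)$. Hence $\sup_{\hat\Theta_n(\delta_n)}|\hat L_n-L|\to0$ almost surely.

Finally, $\theta^*\in\hat\Theta_n(\delta_n)$ eventually. Every limit point of the estimator therefore lies in $\{\Gamma\le0\}$ and has $L\ge L(\theta^*)$. By uniqueness, it equals $\theta^*$. ∎

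## References

Bailey, D. H. (1976). *Sequential Schemes for Classifying and Predicting Ergodic Processes*. PhD thesis, Stanford University.

Blasques, F., Gorgi, P., Koopman, S. J., and Wintenberger, O. (2016). Feasible invertibility conditions for maximum likelihood estimation for observation-driven models. arXiv:1610.02863.

Bougerol, P. (1993). Kalman filtering with random coefficients and contractions. *SIAM Journal on Control and Optimization*, 31:942–959.

Brownlees, C. and Llorens-Terrazas, J. (2021). Empirical risk minimization for time series: nonparametric performance bounds for prediction. arXiv:2108.05184.

Cox, D. R. (1981). Statistical analysis of time series: some recent developments. *Scandinavian Journal of Statistics*, 8:93–115.

Creal, D., Koopman, S. J., and Lucas, A. (2013). Generalized autoregressive score models with applications. *Journal of Applied Econometrics*, 28:777–795.

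Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13:691–696.

Douc, R., Doukhan, P., and Moulines, E. (2013). Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. *Stochastic Processes and their Applications*, 123:2620–2647.

Gonon, L., Grigoryeva, L., and Ortega, J.-P. (2020). Risk bounds for reservoir computing. *Journal of Machine Learning Research*, 21. arXiv:1910.13886.

Harvey, A. (2013). *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press.

Harvey, A. and Luati, A. (2014). Filtering with heavy tails. *Journal of the American Statistical Association*, 109:1112–1122.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 7:349–382.

Koiran, P. and Sontag, E. D. (1998). Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86:63–79.

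McGoff, K. and Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *The Annals of Statistics*, 48. arXiv:1611.06173.

Ornstein, D. S. and Weiss, B. (1990). How sampling reveals a process. *The Annals of Probability*, 18:905–930.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *The Annals of Probability*, 24:2098–2127.

Sorokin, A. (2011). Non-invertibility criteria in some heteroscedastic models. arXiv:1104.3318.

Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. *The Annals of Statistics*, 34:2449–2495.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, 20:595–601.

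Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. *Scandinavian Journal of Statistics*, 40:846–867.
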